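# Incremental Learning-to-Learn: a Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denevi, Ciliberto, Stamos and Pontil stated an excess transfer risk bound for projected stochastic gradient descent on the training error of Ridge Regression. We show that this theorem is false as stated. In an environment of two tasks in dimension three, the algorithm remains a fixed amount above the optimal risk, however many tasks it observes. We then give a short proof of the same bound, with smaller constants and with the same assumptions and comparator, for a modified incremental algorithm with clipped predictions. For the unmodified algorithm, we prove the bound with one additional term.

## 1 INTRODUCTION

Learning-to-learn (LTL) uses a sample of tasks to select an algorithm for future tasks from the same environment [2]. For Ridge Regression with a learned linear representation, Maurer [11] gave guarantees when all the tasks are processed together. Denevi, Ciliberto, Stamos and Pontil [6, Thm. 2] stated a comparable guarantee for a method that takes one gradient step per task.

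Their proof needs the training error to be convex in the representation. This is deduced in [6, App. A] from the matrix convexity of $M\mapsto M^{-2}$. However, $M\mapsto M^p$ is matrix convex only for $p\in[-1,0]\cup[1,2]$, see [3, Chap. V]. We show that the theorem itself fails, so **no proof of it at full strength exists**. We are not aware of an earlier counterexample.

Convex approaches to the problem are known. The minimum of the regularized empirical risk is convex in the representation [1]. It is used as a meta loss in [7, 8], which are the works closest to our positive result, and a convex relaxation is also learned online in [4]. We borrow this meta loss. We analyze it by online gradient descent [14], online-to-batch conversion [5], and a leave-one-out argument of the kind found in [9, 12, 13].

Our contribution, besides the counterexample, is to make this meta loss compete with the exact comparator of [6] at the rate claimed there. This takes a rescaling of the constraint set and a vanishing shift of the iterates. The proof uses no Gaussian or Rademacher averages and no lemma of [6] or [11]. Its only concentration tool is the Azuma–Hoeffding inequality.

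Sec. 2 fixes the setting and Sec. 3 describes the two algorithms. Sec. 4 contains the counterexample and the corrected bound. Sec. 5 shows what remains true for the original algorithm, and Sec. 6 lists open questions.

## 2 PROBLEM FORMULATION

Throughout, inputs lie in the unit ball of $\mathbb R^d$, outputs lie in $[0,1]$, and the loss is the square loss. A task is a distribution $\mu$ of pairs $(x,y)$. We write $\mathcal R_\mu(w)$ for the risk of $x\mapsto w^\top x$, and $\mathcal R_Z(w)$ for its empirical risk on a dataset $Z$ of $n$ points. The Frobenius and operator norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

### 2.1 Ridge Regression with a Linear Representation

Given a positive semidefinite (PSD) matrix $D$, Ridge Regression returns $A_D(Z)=D^{1/2}w_Z$, where $w_Z$ minimizes
$$J_Z(w)=\mathcal R_Z(D^{1/2}w)+\|w\|^2 .$$
Let $X\in\mathbb R^{n\times d}$ and $\mathbf y\in\mathbb R^n$ collect the inputs and outputs, and put
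$$V=X/\sqrt n,\qquad u=\mathbf y/\sqrt n,\qquad K=VDV^\top,\qquad v=(I+K)^{-1}u .$$
Then $\|V\|_\infty\le1$ and $\|v\|\le\|u\|\le1$. The normal equations give $w_Z=D^{1/2}V^\top v$. Hence the training error and its regularized version are
$$\mathcal L_Z(D):=\mathcal R_Z(A_D(Z))=u^\top(I+K)^{-2}u,\qquad \mathcal S_Z(D):=J_Z(w_Z)=u^\top(I+K)^{-1}u. \tag{1}$$

### 2.2 Transfer Risk

Draw a task $\mu$ from an environment $\rho$, and then draw $Z\sim\mu^n$. Define
$$\mathcal E(D)=\mathbb E\,\mathcal R_\mu(A_D(Z)),\qquad \hat{\mathcal E}(D)=\mathbb E\,\mathcal L_Z(D),\qquad \mathcal S(D)=\mathbb E\,\mathcal S_Z(D).$$
The first quantity is the *transfer risk*. We write $\mathcal E^{\rm clip}(D)$ for the transfer risk when each prediction is clipped to $[0,1]$.

Let $\mathfrak D(R)=\{D\succeq0:\operatorname{tr}D\le R\}$ and $C_\rho=\mathbb E\,xx^\top$. For $\lambda>0$, $\delta\in(0,1]$ and a number of tasks $T$, we abbreviate
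$$r=1/\lambda,\qquad c=\|C_\rho\|_\infty,\qquad \varepsilon_T=\sqrt{2\log(1/\delta)/T}.$$
As in [6], the comparator $D_*$ minimizes $\mathcal E$ over $\mathfrak D(r)$.

## 3 ONLINE LEARNING-TO-LEARN

The learner receives independent datasets $Z_1,Z_2,\dots$, each drawn as above. Both algorithms have the following form. Start from $\Theta_1\in\mathfrak D(R)$, iterate
$$D_t=\Theta_t+\beta_tI,\qquad \Theta_{t+1}=\operatorname{proj}_{\mathfrak D(R)}\big(\Theta_t-\gamma_t\nabla f_{Z_t}(D_t)\big), \tag{2}$$
and return $\bar D_T=\frac1T\sum_{t=1}^TD_t$. The projection is taken in the Frobenius norm.

| | $f_Z$ | $R$ | $\beta_t$ | $\gamma_t$ |
|---|---|---|---|---|
| **Algorithm 1** (from [6]) | $\mathcal L_Z$ | $r$ | $0$ | $r/\sqrt{2t}$ |
| **Algorithm 2** | $\mathcal S_Z$ | $r(2+r)$ | $nr/(8\sqrt t)$ | $R(1+2\beta_t)/\sqrt t$ |

### 3.1 Descent on the Training Error

The claim of [6, Thm. 2] is that, with probability at least $1-\delta$, Algorithm 1 satisfies
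$$\mathcal E(\bar D_T)-\mathcal E(D_*)\le \frac{4\sqrt{2\pi}\,\|C_\rho\|_\infty^{1/2}}{\sqrt n}\,\frac{1+\sqrt\lambda}{\lambda}+\frac{4\sqrt2}{\lambda\sqrt T}+\sqrt{\frac{8\log(2/\delta)}{T}}. \tag{3}$$

### 3.2 Descent on the Regularized Training Error

The parameters of Algorithm 2 come from the following facts.

**Proposition 1 (Properties of $\mathcal S_Z$).** *For every dataset $Z$:*

1. *On the PSD matrices, $\mathcal S_Z$ is convex, nonincreasing in the PSD order, and $[0,1]$-valued.*
2. *If $D\succeq\beta I$ with $\beta\ge0$, then $\|\nabla\mathcal S_Z(D)\|_2\le1/(1+2\beta)$.*
3. *If $D\in\mathfrak D(r)$, then $\mathcal S_Z((2+r)D)\le\mathcal L_Z(D)$ and $\mathcal S_Z(0)\le\mathcal L_Z(D)+2\operatorname{tr}K$.*

**Proof.** 1. The range is clear from (1). Moreover, $\mathcal S_Z(D)=\max_p\{2u^\top p-p^\top(I+K)p\}$ is a maximum of nonincreasing affine functions of $D$.

2\. The gradient is $-aa^\top$ with $a=V^\top v$, and
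$$1\ge\|u\|^2=\|v+Kv\|^2\ge\|v\|^2+2a^\top Da\ge(1+2\beta)\|a\|^2 .$$

3\. Each eigenvalue $k$ of $K$ lies in $[0,r]$. Therefore $(1+k)^2\le1+(2+r)k$ and $1\le(1+k)^{-2}+2k$. Insert these inequalities in (1) and use $u^\top Ku\le\operatorname{tr}K$. ∎

## 4 THEORETICAL ANALYSIS

We now state the two main results.

**Theorem 2 (Failure of the Original Bound).** *Let $d\ge3$ and $\lambda\le10^{-5}$. Fix any initial matrix with $0\preceq D_1\preceq I/\lambda$. There are an environment of two tasks and an integer $n_0$ such that, for all $n\ge n_0$, all $T$ and any step sizes, Algorithm 1 satisfies*
$$\mathcal E(\bar D_T)-\mathcal E(D_*)\ge2\cdot10^{-5}\quad\text{with probability one.}$$

This covers every initial matrix in $\mathfrak D(r)$, and also the matrix $I/\lambda$ suggested in [6]. For $\delta=1/2$, the right side of (3) tends to zero as $n,T\to\infty$. Thus (3) is false.

**Theorem 3 (Corrected Online LTL Bound).** *For every environment, all $d,n,T\ge1$, $\lambda>0$ and $\delta\in(0,1]$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
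$$\mathcal E^{\rm clip}(\bar D_T)-\mathcal E(D_*)\le \frac{6\,\|C_\rho\|_\infty^{1/2}}{\sqrt n}\,\frac{1+\sqrt\lambda}{\lambda}+\frac{5}{\lambda\sqrt T}+\sqrt{\frac{2\log(1/\delta)}{T}}.$$

Each term is smaller than its counterpart in (3). We prove Theorem 2 in Sec. 4.1 and Theorem 3 in Secs. 4.2–4.4. Two intermediate proofs are given in the appendix.

### 4.1 The Counterexample

The environment has a symmetry that Algorithm 1 preserves, but that every nearly optimal representation breaks.

**Proof of Theorem 2.** Work in an orthonormal basis $e_1,\dots,e_d$ that diagonalizes $D_1$. Let $s=\sqrt{60000\,\lambda}\le1$ and consider the datasets
$$Z'=\Big\{(se_1,\,1),\ \big(\tfrac{s}{100}e_2,\,\tfrac1{10}\big),\ (se_3,\,0)\Big\},\qquad Z''=\Big\{\big(\tfrac s{10}e_1,\,1\big)\Big\}.$$
The two tasks are the uniform distributions on $Z'$ and on $Z''$. Each has probability $1/2$.

*The iterates are symmetric.* Let $Q=I-2e_3e_3^\top$. Every data point has either $Qx=x$, or $Qx=-x$ and $y=0$. So for any sample $Z$ there is a diagonal sign matrix $\Sigma$ with $XQ=\Sigma X$ and $\Sigma\mathbf y=\mathbf y$. By (1), $\mathcal L_Z(QDQ)=\mathcal L_Z(D)$.

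The map $D\mapsto QDQ$ is thus a linear isometry that preserves both $\mathcal L_Z$ and $\mathfrak D(r)$. It therefore commutes with the gradient step and with the projection. Since it fixes $D_1$, it fixes every iterate. Hence $\bar D_T$ belongs to
$$\mathfrak B=\{D:\ 0\preceq D\preceq rI,\ QDQ=D\}.$$

*The limit of the transfer risk.* We have $A_D(Z)=(I+DV^\top V)^{-1}DV^\top u$. For either task, this is a continuous function of $D$ and of the empirical frequencies of the support points. It is uniformly continuous when $0\preceq D\preceq rI$. By the law of large numbers, uniformly over these $D$,
$$\mathcal E(D)\longrightarrow\tfrac12F(D)\quad(n\to\infty),\qquad F=\mathcal L_{Z'}+\mathcal L_{Z''}. \tag{4}$$
Here $Z'$ and $Z''$ are regarded as datasets of sizes $3$ and $1$.

From now on, let $K$ be the $3\times3$ matrix associated with $Z'$, and let $\mathbf y=(1,\frac1{10},0)^\top$. Then
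$$\mathcal L_{Z'}(D)=\tfrac13\|p\|^2\ \text{ where }(I+K)p=\mathbf y,\qquad \mathcal L_{Z''}(D)=\big(1+\tfrac{3}{100}K_{11}\big)^{-2}.$$

*A lower bound on $\mathfrak B$.* For $D\in\mathfrak B$ we have $K_{13}=K_{23}=0$ and $K_{22}=s^2D_{22}/30000\le2$.

If $K_{11}\le1800$, then $\mathcal L_{Z''}(D)\ge55^{-2}>1/6075$. If $K_{11}>1800$, eliminating $p_1$ gives
$$\Big(1+K_{22}-\frac{K_{12}^2}{1+K_{11}}\Big)p_2=\frac1{10}-\frac{K_{12}}{1+K_{11}}.$$
Since $K_{12}^2\le K_{11}K_{22}$, the coefficient of $p_2$ lies in $[1,3]$, and the right side is at least $\frac1{10}-\sqrt{2/1800}=\frac1{15}$. So $p_2\ge1/45$ and $\mathcal L_{Z'}(D)\ge1/6075$. In both cases,
$$F(D)\ge1/6075. \tag{5}$$

*A better representation.* Let $h=(1,0,1)^\top$. Let $D^\circ$ be the PSD matrix, supported on the first three coordinates, for which
$$K=100\,\mathbf y\mathbf y^\top+4900\,hh^\top .$$
The diagonal of $K$ is $(5000,1,4900)$. Hence $\operatorname{tr}D^\circ=3(5000+10^4+4900)/s^2\le r$ and $\mathcal L_{Z''}(D^\circ)=151^{-2}$.

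Put $N=I+4900\,hh^\top$ and $\tau=\mathbf y^\top N^{-1}\mathbf y$. Since $N$ is the identity on $h^\perp$, we have $\tau\ge\|\mathbf y\|^2-(h^\top\mathbf y)^2/2\ge1/2$. The solution of $(I+K)p=\mathbf y$ is $p=N^{-1}\mathbf y/(1+100\tau)$. As $N^{-2}\preceq N^{-1}$, we obtain $\|p\|^2\le\tau/(100\tau)^2\le2\cdot10^{-4}$. Therefore
$$F(D^\circ)\le\frac1{15000}+\frac1{22500}=\frac1{9000}. \tag{6}$$

Finally, $\frac12\big(\frac1{6075}-\frac1{9000}\big)>2.6\cdot10^{-5}$ and $\mathcal E(D_*)\le\mathcal E(D^\circ)$. The theorem follows from (4)–(6). ∎

The example also refutes the convexity claim of [6, Prop. 1] directly. The function $\mathcal L_{Z'}$ is at most $1/15000$ at $D^\circ$ and at $QD^\circ Q$. Their midpoint lies in $\mathfrak B$ and has $K_{11}=5000$, so the value there is at least $1/6075$.

### 4.2 Error Decomposition

For Algorithm 2 we write
$$\mathcal E^{\rm clip}(\bar D_T)-\mathcal E(D_*)=\underbrace{\mathcal E^{\rm clip}(\bar D_T)-\mathcal S(\bar D_T)+\hat{\mathcal E}(D_*)-\mathcal E(D_*)}_{\text{generalization error}}+\underbrace{\mathcal S(\bar D_T)-\hat{\mathcal E}(D_*)}_{\text{optimization error}}. \tag{7}$$

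### 4.3 Bounding the Generalization Error

The next result follows by adding the test point to the training set. See [13] for leave-one-out bounds for truncated Ridge Regression, and [8, Thm. 1] for the analogous trace term with Lipschitz losses. The proof is in Appendix A.

**Proposition 4 (Generalization Bound).** *For every PSD matrix $D$,*
$$\hat{\mathcal E}(D)\le\mathcal E(D)\qquad\text{and}\qquad\mathcal E^{\rm clip}(D)\le\mathcal S(D)+\frac{4\operatorname{tr}(C_\rho D)}n .$$

### 4.4 Bounding the Optimization Error

The following lemma is the classical argument of [14, 5], and is proved in Appendix B. It allows a convexity defect $\kappa$, which is needed only in Sec. 5.

**Lemma 5 (Stochastic Gradient Bound).** *In (2), let $\beta_t$ and $\gamma_t$ be deterministic, with $\gamma_t$ positive and nonincreasing, and suppose $\|\nabla f_{Z_t}(D_t)\|_2\le G_t$. Suppose that, on a convex set containing every $\mathfrak D(R)+\beta_tI$, each $f_Z$ is $[0,1]$-valued and satisfies*
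$$f_Z(D')\ge f_Z(D)+\langle\nabla f_Z(D),D'-D\rangle-\kappa. \tag{8}$$
*Let $f=\mathbb Ef_Z$ and fix $\Theta\in\mathfrak D(R)$. With probability at least $1-\delta$,*
$$f(\bar D_T)\le\frac1T\sum_{t=1}^Tf(\Theta+\beta_tI)+\frac{R^2}{T\gamma_T}+\frac1{2T}\sum_{t=1}^T\gamma_tG_t^2+\varepsilon_T+2\kappa .$$

**Proof of Theorem 3.** Apply Lemma 5 with $\Theta=(2+r)D_*$. By Proposition 1, we may take $\kappa=0$ and $G_t=1/(1+2\beta_t)$, and we have $\mathcal S(\Theta+\beta_tI)\le\hat{\mathcal E}(D_*)$. Note that $\gamma_t=R/(G_t\sqrt t)$, $G_t\le G_T$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. So, with probability at least $1-\delta$,
$$\mathcal S(\bar D_T)-\hat{\mathcal E}(D_*)\le\frac{2RG_T}{\sqrt T}+\varepsilon_T=\frac{4r+2r^2}{\sqrt T+nr/4}+\varepsilon_T\le\frac{8r}n+\frac{4r}{\sqrt T}+\varepsilon_T .$$
By Proposition 1, the left side is also at most $\mathcal S(0)-\hat{\mathcal E}(D_*)\le2\operatorname{tr}(C_\rho D_*)\le2rc$. We may therefore replace $8r/n$ by
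$$\min\{2rc,\,8r/n\}\le4r\sqrt{c/n}.$$

Next, $\operatorname{tr}C_\rho\le1$ gives
$$\operatorname{tr}(C_\rho\bar D_T)\le Rc+\frac1T\sum_{t=1}^T\beta_t\le Rc+\frac{nr}{4\sqrt T}.$$
By (7) and Proposition 4,
$$\mathcal E^{\rm clip}(\bar D_T)-\mathcal E(D_*)\le\frac{4Rc}n+4r\sqrt{\frac cn}+\frac{5r}{\sqrt T}+\varepsilon_T .$$
The left side is at most $1$. So we may replace $4Rc/n$ by
$$\min\{1,\,4Rc/n\}\le2\sqrt{Rc/n}\le2(r+\sqrt{2r})\sqrt{c/n}.$$
The coefficient of $\sqrt{c/n}$ is then at most $6(r+\sqrt r)=6(1+\sqrt\lambda)/\lambda$. ∎

## 5 ORIGINAL VERSUS MODIFIED ALGORITHM

### 5.1 Statistical Comparison

Theorem 3 departs from the claim (3) in three ways: the update is different, the output need not lie in $\mathfrak D(r)$, and predictions are clipped. With none of these changes, the following holds. The proof is in Appendix C.

**Theorem 6 (Bound for the Original Algorithm).** *With probability at least $1-\delta$, Algorithm 1 satisfies*
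$$\mathcal E(\bar D_T)-\mathcal E(D_*)\le\frac{\|C_\rho\|_\infty^{1/2}}{\sqrt n}\,\frac{1+\sqrt\lambda}{\lambda}+\frac{3\sqrt2}{\lambda\sqrt T}+\sqrt{\frac{2\log(1/\delta)}T}+\frac2{3\lambda^4}.$$
*In particular, (3) holds as stated whenever $\lambda^{-3}\le13\sqrt{c/n}+2/\sqrt T$.*

This bound is useful only under strong regularization. By Theorem 2, any bound for Algorithm 1 that is valid for all $\lambda$ must contain a term that does not vanish as $n,T\to\infty$.

### 5.2 Computational Comparison

The two algorithms have the same order of cost. Each stores two $d\times d$ matrices, the iterate and its running average. For each task, each factors one $n\times n$ matrix, performs one projection, and then discards the dataset. Neither needs to know $T$ or $C_\rho$.

## 6 CONCLUSION AND FUTURE WORK

The online bound of [6] fails for gradient descent on the training error. It holds, by an elementary argument, for shifted gradient descent on the regularized training error with clipped predictions. The batch bound recalled in [6] does not use convexity and is not affected by the counterexample.

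Two questions remain. We have not determined the full range of $\lambda$ for which (3) fails. We also do not know whether an efficient incremental method can attain (3) with an output in $\mathfrak D(r)$ and without clipping.

## APPENDIX

### A PROOF OF PROPOSITION 4

Let $\tilde Z$ be a second sample from the same task, independent of $Z$ given $\mu$. Take expectations in $J_Z(w_Z)\le J_Z(w_{\tilde Z})$. The two penalty terms have the same mean, which leaves $\hat{\mathcal E}(D)\le\mathcal E(D)$.

For the second inequality, let $(x,y)\sim\mu$ be a test point. Put $\phi=D^{1/2}x$ and $B=I+D^{1/2}V^\top VD^{1/2}$, so that
$$J_Z(w)=\mathcal S_Z(D)+(w-w_Z)^\top B(w-w_Z).$$
Let $w_+$ minimize $J_Z(w)+\frac1n(y-w^\top\phi)^2$, and set
$$\eta=y-w_+^\top\phi,\qquad q=\tfrac1n\phi^\top B^{-1}\phi\le\tfrac1nx^\top Dx .$$
Comparison with $w=0$ gives $\eta^2/n\le(n+1)/n\le2$. The optimality condition is $B(w_+-w_Z)=\eta\phi/n$. It yields
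$$y-w_Z^\top\phi=(1+q)\eta,\qquad J_Z(w_+)=\mathcal S_Z(D)+q\eta^2/n\le\mathcal S_Z(D)+2q .$$

The vector $w_+$ is a symmetric function of $n+1$ exchangeable points. Hence
$$\mathbb E\eta^2=\mathbb E\,\mathcal R_Z(D^{1/2}w_+)\le\mathbb EJ_Z(w_+)\le\mathcal S(D)+2\,\mathbb Eq .$$
The clipped test loss $m$ is at most $\min\{1,(1+q)^2\eta^2\}$. Therefore $\eta^2\ge m(1+q)^{-2}\ge m-2q$, and so
$$\mathcal E^{\rm clip}(D)=\mathbb Em\le\mathcal S(D)+4\,\mathbb Eq\le\mathcal S(D)+4\operatorname{tr}(C_\rho D)/n .\qquad∎$$

### B PROOF OF LEMMA 5

Let $U_t=\nabla f_{Z_t}(D_t)$ and $b_t=\|\Theta_t-\Theta\|_2^2$. PSD matrices have nonnegative inner product, so $b_t\le2R^2$. By (8) and the nonexpansiveness of the projection,
$$g_t:=f_{Z_t}(D_t)-f_{Z_t}(\Theta+\beta_tI)\le\langle U_t,\Theta_t-\Theta\rangle+\kappa\le\frac{b_t-b_{t+1}}{2\gamma_t}+\frac{\gamma_tG_t^2}2+\kappa .$$
Since $1/\gamma_t$ is nondecreasing, summation by parts gives
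$$\sum_{t=1}^Tg_t\le\frac{R^2}{\gamma_T}+\frac12\sum_{t=1}^T\gamma_tG_t^2+T\kappa .$$

We use the Azuma–Hoeffding inequality in the following form [10, App. A]. If each of $T$ martingale differences lies in an interval of length $2$ determined by the past, then their average is at most $\varepsilon_T$ with probability at least $1-\delta$. Here $g_t\in[-1,1]$, and its conditional mean given the past is $f(D_t)-f(\Theta+\beta_tI)$. So, with that probability,
$$\frac1T\sum_{t=1}^T\big(f(D_t)-f(\Theta+\beta_tI)\big)\le\frac1T\sum_{t=1}^Tg_t+\varepsilon_T .$$

Finally, apply (8) with $D=\bar D_T$ and $D'=D_t$, and average over $t$ and over a fresh dataset $Z$. The linear terms cancel, giving $f(\bar D_T)\le\frac1T\sum_tf(D_t)+\kappa$. Together with the last two displays, this proves the lemma. ∎

### C PROOF OF THEOREM 6

*Convexity defect.* Let $D,D'\in\mathfrak D(r)$, with associated $K,v$ and $K',v'$. Put $P=(I+K)^{-1}$, $H=K'-K$ and $\Delta=v'-v$. Both $K$ and $K'$ lie between $0$ and $rI$, so $\|H\|_\infty\le r$. Differentiating $\mathcal L_Z(D)=\|v\|^2$ gives
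$$\nabla\mathcal L_Z(D)=-V^\top(Pvv^\top+vv^\top P)V,\qquad\|\nabla\mathcal L_Z(D)\|_2\le2 .$$
From $(I+K)v=(I+K')v'$ we get $\Delta=-PH(v+\Delta)$ and $Hv=-(I+K')\Delta$. Using these identities in turn, together with $P=I-PK$,
$$\begin{aligned}
\mathcal L_Z(D')-\mathcal L_Z(D)-\langle\nabla\mathcal L_Z(D),D'-D\rangle
&=\|\Delta\|^2+2v^\top\Delta+2v^\top PHv\\
&=\|\Delta\|^2-2v^\top PH\Delta\\
&=\|\Delta\|^2+2\Delta^\top(I+K')\Delta+2v^\top PKH\Delta\\
&\ge3\|\Delta\|^2-2r^2\|\Delta\|\ \ge\ -r^4/3 .
\end{aligned}$$
Apply Lemma 5 with $\Theta=D_*$, $G_t=2$ and $\kappa=r^4/3$. With probability at least $1-\delta$,
$$\hat{\mathcal E}(\bar D_T)\le\hat{\mathcal E}(D_*)+\frac{3\sqrt2\,r}{\sqrt T}+\varepsilon_T+\frac{2r^4}3 . \tag{9}$$

*Generalization.* Fix $D\in\mathfrak D(r)$ and let $\phi=D^{1/2}x$. Then $\|\phi\|^2\le r$ and $\mathbb E\|\phi\|^2\le rc$. Let $\xi_0,\xi_1,\xi_2$ be the mean under $\mu$ minus the sample mean of $y^2$, $y\phi$ and $\phi\phi^\top$, respectively. The sample points are independent given $\mu$, so
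$$\mathbb E\xi_0=0,\qquad\mathbb E\|\xi_1\|^2\le rc/n,\qquad\mathbb E\|\xi_2\|_2^2\le r^2c/n .$$
Moreover, $\|w_Z\|^2=u^\top K(I+K)^{-2}u\le1/4$. Hence
$$\mathcal E(D)-\hat{\mathcal E}(D)=\mathbb E\big[\xi_0-2w_Z^\top\xi_1+w_Z^\top\xi_2w_Z\big]\le\Big(\sqrt r+\frac r4\Big)\sqrt{\frac cn}. \tag{10}$$

The stated bound follows from (9), from (10) at $D=\bar D_T$, and from $\hat{\mathcal E}(D_*)\le\mathcal E(D_*)$.

Under the condition in the last sentence of the theorem, $\frac23r^4\le9r\sqrt{c/n}+\sqrt2\,r/\sqrt T$. Since $4\sqrt{2\pi}>10$, the bound then implies (3). ∎
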